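# When Does Actor-Critic Learning with Dynamic Convex Risk Measures Converge?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coache and Jaimungal asked whether actor-critic algorithms for dynamic convex risk measures find an optimal policy when both actor and critic are neural networks. We answer this for continuous, law-invariant one-step risk measures and a version of their algorithm that trains wide two-layer networks, separate for each period, by stochastic gradient steps. In a limit of large width, small steps and many inner simulations, the algorithm attains the optimal value on every finite-horizon problem with finitely many actions and bounded states and costs *if and only if* the risk measure is a supremum of shortfall risk measures. The only coherent examples are the expectiles. No realizability, smoothness or coverage condition is placed on the environment. We also give a modification that restores convergence for conditional value-at-risk, and prove convergence for our whole class of risk measures on bounded convex control problems with fixed action noise. Finally, any method that handles the whole class through evaluations of the risk measure needs exponentially many evaluations in the worst case.

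**Keywords:** Reinforcement Learning · Dynamic Risk Measures · Actor-Critic Algorithm · Global Convergence · Neural Networks · Shortfall Risk · Expectiles

## 1 Introduction

In reinforcement learning (RL), an agent improves its policy using simulated or observed costs. When rare losses matter, expected cost is a poor objective. Dynamic risk measures replace it by a one-step risk measure applied recursively, which keeps the problem time-consistent (Ruszczyński, 2010).

Coache and Jaimungal (2021) developed an actor-critic algorithm for dynamic *convex* risk measures. At each visited state it simulates a batch of actions and transitions. It regresses the critic on the empirical risk of that batch and moves the actor along a score-function gradient. They close by asking for a proof that such algorithms converge to an optimal policy when both components are artificial neural networks (ANNs).

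The difficulty lies in the meaning of convexity. A convex risk measure is convex when *outcomes* are averaged, whereas a randomized policy averages *distributions*. Huang et al. (2021) showed that policy gradient can miss the optimum even for coherent risk. This leaves two questions: which risk measures are safe, and does convergence survive sampled risk estimates and simultaneous training of the networks?

We work with continuous, law-invariant convex risk measures, bounded states and costs, and the wide-network algorithm of Section 6. Convergence is meant in the asymptotic sense of Definition 5. Our contributions are:

- (i) We prove that the algorithm converges on all problems with finitely many actions exactly when the risk measure is a robust shortfall risk measure. Among coherent risk measures these are the expectiles (Theorem 6).
- (ii) We show that sharing one action across each inner batch gives convergence on all such problems exactly when the risk measure is quasi-concave in mixtures. This covers conditional value-at-risk (CVaR) (Theorem 9).
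- (iii) For every risk measure in our class, we prove convergence to the best value among policies with fixed additive noise, when the controlled dynamics are affine and costs are convex (Theorem 10).
- (iv) We prove that no algorithm can handle the whole class with a number of risk evaluations polynomial in the number of actions and the inverse accuracy (Theorem 11).

Section 2 reviews earlier work, and Section 3 fixes the RL notation. Section 4 identifies the relevant risk measures, and Section 5 studies their sampled gradients. Section 6 gives the algorithm and the main theorem. Section 7 develops three examples, and Section 8 discusses limitations.

## 2 Related Work

Policy gradients for dynamic coherent risk go back to Tamar et al. (2015). Coache et al. (2022) use elicitability to avoid nested simulation for a class of spectral risk measures. On the negative side, Huang et al. (2021) show that gradient domination can fail, and Greenberg et al. (2022) describe a barrier for static CVaR gradients. On the positive side, Luo and Delage (2026) analyze a surrogate gradient with tabular softmax policies for dynamic expectiles and CVaR; Section 7.1 is close in spirit to their approach. Ruszczyński and Zhang (2026) analyze a feature-based value learning method. We know of no earlier characterization of the risk measures for which an actor-critic converges, nor of a global convergence theorem for dynamic convex risk with two trained networks.

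For expected costs, global guarantees appear in Agarwal et al. (2021) and Bhandari and Russo (2024). The latter also trace global optimality to the structure of a one-step problem. Neural results (Wang et al., 2020; Cayci et al., 2022) rely on approximation and distribution-mismatch conditions. Like them, we use the near-linearity of wide networks (Jacot et al., 2018). We combine it with the online gradient argument of Zinkevich (2003), as in Cao and Gu (2019), and an inequality of the type called weak quasi-convexity by Hardt et al. (2018).

Shortfall risk and its robust versions are due to Föllmer and Schied (2002). Weber (2006) characterized shortfall risk by convexity of both the accepted and the rejected laws; see also Delbaen et al. (2016), and Ziegel (2016) for the coherent case. Convexity of the accepted laws alone is a weak form of time-consistency (Weber, 2006; Lacker, 2018; Bellini et al., 2018). The representation in Theorem 3 is a one-sided counterpart of these results. What our analysis adds is the quantitative statement (c) there, and its sampled version in Theorem 4. Delage et al. (2019) study when randomization lowers risk.

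## 3 Reinforcement Learning

We consider a Markov decision process (MDP) with periods $t=0,\dots,T-1$. The state space $\mathcal S$, which may depend on $t$, is a bounded Borel subset of a Euclidean space. The action space $\mathcal A$ is either a finite set with $A\ge2$ elements or a compact convex Euclidean set with nonempty interior. Let $\lambda$ be the uniform law on $\mathcal A$.

A state $s$ and action $a$ produce a cost $c\in[0,C]$ and a next state $s'$ through an arbitrary Borel kernel, which may depend on $t$. Put $B=TC$. The initial state has law $D_0$.

Let $P_t(\cdot\mid s)$ be the law of $s'$ when $a\sim\lambda$, and put $D_{t+1}=\int P_t(\cdot\mid s)\,D_t(ds)$. Write $\|f\|_{t,s}$ for the $L^2$ norm under $P_t(\cdot\mid s)$, so that

$$\int\|f\|_{t,s}^2\,D_t(ds)=\|f\|^2_{L^2(D_{t+1})}.\tag{1}$$

A policy $\pi$ is a sequence of Borel maps $s\mapsto x_t(s)$, and it draws the action from a law $p_{x_t(s)}$. We use two families. Each comes with a compact convex set $\mathcal X$ in which the algorithm keeps $x$, and a score $\sigma_x$.

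- **Categorical policies.** Here $\mathcal A$ is finite, $x$ is any probability vector, and $p_x(a)=x_a$. The algorithm uses the subset $\mathcal X$ on which every $x_a\ge\delta/A$, for an exploration level $0<\delta\le1/A$. The score $\sigma_x(a)$ is the orthogonal projection of $e_a/x_a$ on the vectors with zero sum.
- **Location policies.** Here $a=x+Z$ with $x\in\mathcal X$ and $\mathcal X+\operatorname{supp}Z\subset\mathcal A$. The noise $Z$ has a fixed, compactly supported $C^1$ density with finite Fisher information. The score is $\sigma_x=\nabla_x\log p_x$.

In both cases $\mathbb E\sigma_x(a)=0$ and $I:=\sup_{x\in\mathcal X}\mathbb E|\sigma_x(a)|^2<\infty$. Moreover $p_x\le b\lambda$ for a constant $b$, with $b=A$ in the categorical case.

## 4 Risk Measures

### 4.1 Static Setting

Let $\rho$ be a real-valued map on the bounded random costs of an atomless probability space. The following assumption holds throughout.

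**Assumption 1.** The map $\rho$ is monotone, translation invariant, convex and law-invariant, with $\rho(0)=0$. As a function of the law, it is weakly continuous on the laws supported in any fixed compact interval.

Continuity is automatic when $\rho$ extends to a real-valued convex risk measure on some $L^p$ with $p<\infty$. We write $\rho(\mu)$ for the risk of a law $\mu$, and $\mathcal W$ for the 1-Wasserstein distance.

We use one standard fact (Föllmer and Schied, 2011, Corollary 4.65): $\rho(Y)\le\rho(Y')$ whenever $\mathbb Ef(Y)\le\mathbb Ef(Y')$ for all nondecreasing convex $f$. This *increasing convex order* is equivalent to $S_Y\le S_{Y'}$, where $S_Y(k)=\mathbb E(Y-k)_+$. In particular, $\rho(Y)\ge\mathbb EY$.

**Definition 2.** The map $\rho$ is *quasi-convex in mixtures* if $\rho((1-h)\mu+h\nu)\le\max\{\rho(\mu),\rho(\nu)\}$ for all $\mu,\nu$ and $h\in[0,1]$. It is *quasi-concave in mixtures* if the risk of the mixture is always at least the minimum. It is a *robust shortfall risk measure* if

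$$\rho(Y)=\min\{r:\ \mathbb E\ell(Y-r)\le0\ \text{ for all }\ell\in\mathcal L\}$$

for a family $\mathcal L$ of nonconstant, nondecreasing convex functions $\ell:\mathbb R\to\mathbb R$.

A single $\ell$ gives a shortfall risk measure. The choice $\ell(y)=e^{\gamma y}-1$, $\gamma>0$, gives entropic risk. The choice $\ell(y)=y_+-\beta y_-$, $0<\beta\le1$, gives an *expectile*, which is the expectation when $\beta=1$.

**Theorem 3 (Mixtures).** The following are equivalent.

(a) $\rho$ is quasi-convex in mixtures.

(b) $\rho$ is a robust shortfall risk measure.

(c) For every $B>0$ there is $\kappa\in(0,1]$ such that, with $\psi(u)=\max\{\kappa u,u/\kappa\}$, all laws $\mu,\nu$ on $[0,B]$ and all $h\in[0,1]$ satisfy

$$|\rho(\mu)-\rho(\nu)|\le\mathcal W(\mu,\nu)/\kappa,\tag{2}$$

$$\rho((1-h)\mu+h\nu)-\rho(\mu)\le h\,\psi\big(\rho(\nu)-\rho(\mu)\big).\tag{3}$$

If $\rho$ is coherent, that is, also positively homogeneous, these conditions hold if and only if $\rho$ is an expectile.

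*Proof of Theorem 3.* **(a) ⇒ (b).** The set $\mathcal N$ of laws with $\rho\le0$ is convex. Fix $Y_0$ with $\rho(Y_0)>0$. By translation invariance, it suffices to find $\ell$ as in Definition 2 with $\mathbb E\ell(Y_0)>0$ and $\int\ell\,d\mu\le0$ on $\mathcal N$.

For $\epsilon>0$ let $k_\epsilon$ solve $S_{Y_0}(k_\epsilon)=\epsilon$. The variable $\min\{Y_0,k_\epsilon\}$ has transform $(S_{Y_0}-\epsilon)_+$ and tends uniformly to $Y_0$ as $\epsilon\to0$. Fix $\epsilon$ so that its risk is positive. Let $J$ be a compact interval containing the range of $Y_0$, and consider the open convex set

$$\mathcal O=\{(m,S)\in\mathbb R\times C(J):\ m>\mathbb EY_0-\epsilon,\ \ S>S_{Y_0}-\epsilon\}.$$

If $(\mathbb EY,S_Y)\in\mathcal O$, then $S_Y\ge(S_{Y_0}-\epsilon)_+$ on all of $\mathbb R$. Indeed, to the left of $J$ we have $S_Y(k)\ge\mathbb EY-k$ and $S_{Y_0}(k)=\mathbb EY_0-k$, while to its right $S_{Y_0}=0$. Hence $\rho(Y)>0$.

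Thus $\mathcal O$ is disjoint from the image of $\mathcal N$ under $Y\mapsto(\mathbb EY,S_Y)$, and this image is convex. By the Hahn–Banach theorem, a nonzero continuous linear functional is at most some $c_0$ on the image and exceeds $c_0$ on $\mathcal O$. The functional is positive, because $\mathcal O$ is stable under adding nonnegative elements. It is therefore given by a number $\gamma_0\ge0$ and a finite nonnegative measure $\gamma$ on $J$. Since $(\mathbb EY_0,S_{Y_0})\in\mathcal O$, we may take

$$\ell(y)=\gamma_0y+\int(y-k)_+\,\gamma(dk)-c_0.$$

**(b) ⇒ (c).** For each $R>0$, continuity gives $q_R\in(0,1)$ such that the cost equal to $R$ with probability $q_R$, and to $-1$ otherwise, has nonpositive risk. So

$$q_R\,\ell(R)+(1-q_R)\,\ell(-1)\le0\qquad\text{for all }\ell\in\mathcal L.$$

Each $\ell$ is eventually positive, so $\ell(-1)<0$. Rescale so that $\ell(-1)=-1$. Then $-1\le\ell(R)\le1/q_R-1$. By convexity, every $\ell$ is $L$-Lipschitz on $(-\infty,B]$ with $L=1/q_{B+1}$.

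For a law $\mu$ on $[0,B]$ put $H_\mu(r)=\sup_\ell\int\ell(y-r)\,\mu(dy)$. This function is finite, convex and nonincreasing in $r$. It vanishes at $\rho(\mu)\in[0,B]$, is $L$-Lipschitz for $r\ge0$, and satisfies $H_\mu(B+1)\le-1$. Comparing chord slopes gives, for $r\in[0,B]$,

$$H_\mu(r)=\vartheta\,(\rho(\mu)-r)\quad\text{for some }\vartheta\in\Big[\frac1{B+1},\,L\Big].\tag{4}$$

Take $r=\rho(\mu)$, so that $H_\mu(r)=0$. Since $H$ is a supremum of integrals of $L$-Lipschitz functions,

$$|H_\nu(r)|\le L\,\mathcal W(\mu,\nu),\qquad H_{(1-h)\mu+h\nu}(r)\le hH_\nu(r).$$

Substituting (4) gives (2) and (3) with $\kappa=1/(L(B+1))$.

**(c) ⇒ (a).** Translate both laws into some $[0,B]$, label them so that $\rho(\nu)\le\rho(\mu)$, and apply (3).

**The coherent case.** Expectiles satisfy (b). Conversely, assume (a), and let $\beta$ be the supremum of $\mathbb EY_+/\mathbb EY_-$ over nonzero $Y$ with $\rho(Y)\le0$. We have $\beta\le1$ since $\rho\ge\mathbb E$, and $\beta>0$ by continuity. It remains to show that $\mathbb EY_+\le\beta\,\mathbb EY_-$ implies $\rho(Y)\le0$. By monotonicity and a small translation, we may assume $0<\mathbb EY_+<\beta\,\mathbb EY_-$.

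Choose $Y'$ with nonpositive risk and a larger ratio than $Y$. Replace it by its conditional expectation given its sign, scale it up, and mix it with the constant zero. These steps preserve the ratio and keep the risk nonpositive. We can thus arrange that $Y'$ takes values in $\{-v,0,u\}$ with $u,v\ge\|Y\|_\infty$, that $\mathbb EY'_+=\mathbb EY_+$, and that $\mathbb EY'_-\le\mathbb EY_-$. For nondecreasing convex $f$ with $f(0)=0$,

$$\mathbb Ef(Y)\le\frac{f(u)}u\,\mathbb EY_++\frac{f(-v)}v\,\mathbb EY_-\le\mathbb Ef(Y').$$

Hence $\rho(Y)\le\rho(Y')\le0$. ∎

### 4.2 Dynamic Setting

For a Borel function $W:\mathcal S\to[0,(T-t-1)C]$, let $\mu^W_{t,s,x}$ be the law of $c+W(s')$ when $a\sim p_x$. As in Coache and Jaimungal (2021), the risk measure acts on the action and the transition together. Starting from $V_T^\pi=V_T^*=0$, define

$$V_t^\pi(s)=\rho\big(\mu^{V^\pi_{t+1}}_{t,s,x_t(s)}\big),\qquad V_t^*(s)=\min_x\rho\big(\mu^{V^*_{t+1}}_{t,s,x}\big).\tag{5}$$

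The minimum is over the whole simplex for categorical policies, and over $\mathcal X$ for location policies. The function being minimized is Borel in $s$ and continuous in $x$, so it has a Borel minimizer. By monotonicity, $V^*$ is the optimal value.

## 5 Problem Setup

The agent wishes to attain $V_0^*$, but sees risk only through samples. At a state $s$ it draws $M\ge3$ independent inner transitions $(a_m,c_m,s'_m)$ with $a_m\sim p_x$. Let $r$ be the risk of the empirical law of the values $c_m+W(s'_m)$, and let $r^{(m)}$ be the same with the $m$-th value omitted. Put

$$g=\sum_{m=1}^M\big(r-r^{(m)}\big)\,\sigma_x(a_m).\tag{6}$$

These leave-one-out weights (cf. Mnih and Rezende, 2016) take the place of the saddle-point weights of Coache and Jaimungal (2021). They are defined for every $\rho$.

For a law $\mu$, let $\rho_M(\mu)=\mathbb E\rho(\hat\mu_M)$, where $\hat\mu_M$ is the empirical law of $M$ independent draws. This is the mini-batch risk of Dentcheva and Ruszczyński (2023). Since $r^{(m)}$ is independent of $a_m$, the likelihood-ratio identity gives

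$$\mathbb Er=\rho_M(\mu^W_{t,s,x}),\qquad\mathbb Eg=\mathbb E\Big[r\sum_m\sigma_x(a_m)\Big]=\nabla_x\,\rho_M(\mu^W_{t,s,x}).\tag{7}$$

For categorical policies the gradient is taken along the simplex. Also $\mathbb E|g|^2\le\Gamma^2:=M^2B^2I$.

Coupling the samples shows that $\rho_M$ satisfies Assumption 1 and that

$$\rho_M(Y)-\rho_M(Y')\le M\,\mathbb E(Y-Y')_+.\tag{8}$$

The distance $\mathcal W$ is the $L^1$ distance between distribution functions. For laws on $[0,B]$, Minkowski's inequality therefore gives

$$\big(\mathbb E\,\mathcal W(\hat\mu_M,\mu)^2\big)^{1/2}\le B/(2\sqrt M).\tag{9}$$

These laws form a compact set, so $\epsilon_M:=\sup_\mu|\rho_M(\mu)-\rho(\mu)|\to0$. Replacing $\rho$ by $\rho_M$ in (5) changes every value by at most $T\epsilon_M$.

Uniform closeness of $\rho_M$ to $\rho$ does not control gradients, and $\rho$ need not be differentiable. The next result shows that (3) nevertheless passes to the sampled gradient.

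**Theorem 4 (Gradient inequality).** Let $\rho$ satisfy (2) and (3). Let $\mu,\nu$ be laws on $[0,B]$ with $\nu\le R\mu$, and put $\Phi(h)=\rho_M((1-h)\mu+h\nu)$. Then

$$\Phi'(0)\le\psi\big(\rho(\nu)-\rho(\mu)\big)+7BR\,\kappa^{-2}M^{-1/6}.$$

*Proof of Theorem 4.* We bound the difference quotient at $h=M^{-2/3}\le1/2$, and then the second derivative.

Draw $N\sim\mathrm{Bin}(M,h)$ and put $j=N/M$. Let $\hat\mu$ be the empirical law of $M-N$ draws from $\mu$. Let $\hat\mu'$ and $\hat\nu$ be the empirical laws of $N$ further draws from $\mu$ and from $\nu$. An empirical law with no draws is taken to be the true law. Then

$$\Phi(h)-\Phi(0)=\mathbb E\big[\rho((1-j)\hat\mu+j\hat\nu)-\rho((1-j)\hat\mu+j\hat\mu')\big].$$

By (3), the first risk is at most $\rho(\hat\mu)+j\psi(\rho(\hat\nu)-\rho(\hat\mu))$. By (2), the second is at least $\rho(\hat\mu)-j\mathcal W(\hat\mu,\hat\mu')/\kappa$. Their difference is therefore at most

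$$j\,\psi\big(\rho(\nu)-\rho(\mu)\big)+j\kappa^{-2}\big(\mathcal W(\hat\nu,\nu)+\mathcal W(\hat\mu',\mu)+2\mathcal W(\hat\mu,\mu)\big).$$

Given $N\ge1$, the sum of distances has mean at most $B(2N^{-1/2}+2j)$. This follows from (9) on separating the cases $N\le M/2$ and $N>M/2$. Now $\mathbb Ej=h$, $\mathbb E\sqrt N/M\le hM^{-1/6}$ and $\mathbb Ej^2\le2h^2$. Hence

$$\frac{\Phi(h)-\Phi(0)}h\le\psi\big(\rho(\nu)-\rho(\mu)\big)+6B\kappa^{-2}M^{-1/6}.$$

For $u\in[0,1/2]$ put $\mu_u=(1-u)\mu+u\nu$ and $\chi=d(\nu-\mu)/d\mu_u$. Under $\mu_u$, the function $\chi$ has mean zero and second moment at most $2R$. If $Y_1,\dots,Y_M$ are independent draws from $\mu_u$ with empirical law $\hat\mu_u$, then

$$\Phi''(u)=\mathbb E\Big[\big(\rho(\hat\mu_u)-\rho(\mu_u)\big)\sum_{m\ne m'}\chi(Y_m)\chi(Y_{m'})\Big].$$

The first factor has $L^2$ norm at most $B/(2\kappa\sqrt M)$. The second has $L^2$ norm at most $2\sqrt2MR$. Thus $|\Phi''(u)|\le\sqrt2BR\sqrt M/\kappa$. By Taylor's theorem, $\Phi'(0)$ differs from the difference quotient by at most $BRM^{-1/6}/\kappa$. Since $R\ge1\ge\kappa$, the result follows. ∎

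## 6 Actor-Critic Algorithm

Let $\varphi$ be a smooth activation with bounded first and second derivatives which is not a polynomial on $(-1,1)$. The SiLU activation used by Coache and Jaimungal (2021) qualifies. With $\tilde s=(s,1)$, a network of width $n$ is

$$h_\theta(s)=\frac1{\sqrt n}\sum_{j=1}^n\big[u_j\varphi(v_j\cdot\tilde s)-u_j^0\varphi(v_j^0\cdot\tilde s)\big],\qquad\theta=(u_j,v_j)_{j\le n}.$$

The initial weights $\theta^0$ are independent, with $u_j^0$ uniform on $\{\pm1\}$ and each entry of $v_j^0$ uniform on $[-1,1]$. Both layers are trained. A vector-valued network uses one such network per coordinate.

A *step at $s$ in direction $d$* replaces $\theta$ by $\theta-\eta\nabla_\theta\langle d,h_\theta(s)\rangle$. As a safeguard, the weights of each scalar network are then projected on the ball of radius $n^{1/8}$ around their initial value.

Each period has an actor network $z_t$ and a critic network $w_t$. The policy is $x_t=\Pi z_t$, where $\Pi$ is Euclidean projection on $\mathcal X$. Let $W_t$ be $w_t$ clipped to $[0,(T-t)C]$, and let $W_T=0$.

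> **Algorithm 1.** Inputs: $\delta$, $M$, penalty parameter $\tau$, step size $\eta$, number of iterations $K$, width $n$.
>
> Repeat $K$ times, using the networks as they stood at the start of the iteration:
>
> 1. Simulate an outer episode $s_0,\dots,s_{T-1}$.
> 2. For each $t$, compute $(r,g)$ as in Section 5 at $s_t$, with $x=x_t(s_t)$ and $W=W_{t+1}$.
> 3. *Critic:* for each $t$, step $w_t$ at $s_t$ in direction $w_t(s_t)-r$.
> 4. *Actor:* for each $t$, step $z_t$ at $s_t$ in direction $g+(z_t(s_t)-x_t(s_t))/\tau$.
>
> Output the policy $\hat\pi$ used in a uniformly random iteration.

Step 3 is least-squares regression. The second term in step 4 pulls the actor back towards $\mathcal X$, as in the normal map of Robinson (1992).

The outer episode may use any rule whose action densities relative to $\lambda$ lie in $[\delta,1/\delta]$. For categorical policies the current policy qualifies. For location policies with $\delta\le1/b$, so does $(1-\delta)p_x+\delta\lambda$. Given the earlier iterations and the initial weights, we then have

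$$\delta^TD_t\le\operatorname{Law}(s_t)\le\delta^{-T}D_t.\tag{10}$$

**Definition 5.** Let $\mathrm{Err}=\mathbb E\int(V_0^{\hat\pi}-V_0^*)\,dD_0$, and take $K=\lceil\Theta/\eta\rceil$ for a training time $\Theta$. The algorithm *converges* on an MDP if

$$\limsup_{\delta\to0}\ \limsup_{M\to\infty}\ \limsup_{\tau\to0}\ \limsup_{\Theta\to\infty}\ \limsup_{\eta\to0}\ \limsup_{n\to\infty}\ \mathrm{Err}=0.$$

The three inner limits describe long training of wide networks with small steps. The three outer limits remove the biases caused by exploration, finite batches and the penalty.

**Theorem 6 (Characterization of convergence).** Under Assumption 1, Algorithm 1 with categorical policies converges on every MDP of Section 3 with finitely many actions if and only if $\rho$ is a robust shortfall risk measure. Otherwise it fails on an MDP with one state and one period. In particular, a coherent $\rho$ gives convergence on all these MDPs if and only if it is an expectile.

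In all our positive results the order of the three inner limits is immaterial. It suffices that $n$, $K\eta$ and $1/\eta$ exceed a threshold, which depends on the MDP, on $\rho$ and on the other parameters. We prove the theorem after two lemmas. The symbol $\bar{\mathbb E}$ denotes expectation followed by averaging over the $K$ iterations.

### 6.1 Training a Wide Network

**Lemma 7.** Let $f\in L^2(D_t)$ be scalar or vector-valued, and let $\epsilon>0$. Suppose a network takes steps at states $s_k$ satisfying (10), in arbitrary square-integrable directions $d_k$. If $n$, $K\eta$ and $1/\eta$ exceed a threshold that does not depend on the directions, then

$$\bar{\mathbb E}\,\langle d_k,\,h_{\theta_k}(s_k)-f(s_k)\rangle\le\epsilon\,\big(1+\bar{\mathbb E}|d_k|^2\big).$$

*Proof of Lemma 7.* It suffices to treat one coordinate. On the ball of admissible weights, $|u_j|\le1+n^{1/8}$. The Hessian of $h_\theta(s)$ in $\theta$ has one diagonal block per neuron, so its norm is $O(n^{-3/8})$. Consequently, the gradient stays within $O(n^{-1/4})$ of its bounded initial value. The first-order Taylor remainder between any two points of the ball is $O(n^{-1/8})$. These bounds are uniform in $s$.

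Let $v$ have the law of $v_1^0$. The functions $f_\gamma(s)=\mathbb E[\gamma(v)\varphi(v\cdot\tilde s)]$ with bounded $\gamma$ are dense in $L^2(D_t)$. To see this, let $f_0$ be orthogonal to all of them. Then $\int f_0(s)\varphi(v\cdot\tilde s)\,D_t(ds)=0$ for every $v$ in the cube. Differentiate in $v$ at the points $(0,y)$ with $|y|<1$. No derivative of $\varphi$ vanishes identically on $(-1,1)$, so $f_0$ is orthogonal to every polynomial. As $\mathcal S$ is bounded, $f_0=0$.

Choose $\gamma$ with $\|f-f_\gamma\|_{L^2(D_t)}\le\epsilon_1$, and put $R=\sup|\gamma|$. Define $\theta^\circ$ by $u_j=u_j^0+\gamma(v_j^0)/\sqrt n$ and $v_j=v_j^0$. Then $|\theta^\circ-\theta^0|\le R$, so $\theta^\circ$ is admissible for large $n$. Since $h_{\theta^\circ}$ is a sample mean with expectation $f_\gamma$,

$$\mathbb E\|h_{\theta^\circ}-f\|^2_{L^2(D_t)}\le\epsilon_1^2+O(R^2/n).$$

Projection does not increase the distance to $\theta^\circ$. Therefore

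$$\langle d_k\nabla h_{\theta_k}(s_k),\theta_k-\theta^\circ\rangle\le\frac{|\theta_k-\theta^\circ|^2-|\theta_{k+1}-\theta^\circ|^2}{2\eta}+O(\eta)\,d_k^2.$$

Sum over $k$, and apply the Taylor bound, (10) and the Cauchy–Schwarz inequality. The left side of the lemma is at most

$$\frac{R^2}{2K\eta}+O(\eta)\,\bar{\mathbb E}d_k^2+\Big(O(n^{-1/8})+\delta^{-T/2}\big(\epsilon_1+O(R/\sqrt n)\big)\Big)\big(\bar{\mathbb E}d_k^2\big)^{1/2}.$$

Choose $\epsilon_1$ first and then the threshold. ∎

### 6.2 Value Function Estimation and Update of the Policy

We compare both networks with fixed optimal functions. The value functions of intermediate policies therefore never need to be approximated.

Write $F_t^W(s,x)=\mathbb Er$ and $G_t^W(s,x)=\mathbb Eg$. Let $Q_t:\mathcal S\times\mathcal X\to[0,(T-t)C]$ be Borel functions with Borel minimizers $x_t^*(s)$. Put $U_t=\min_xQ_t$, $U_T=0$ and $\Delta_t=Q_t-U_t$.

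**Lemma 8.** Suppose step 2 returns $r\in[0,B]$ and $g$ with $\mathbb E|g|^2\le\Gamma^2$. Suppose that constants $\kappa>0$ and $\Lambda,\zeta\ge0$ satisfy, for all $t,s,x,W$,

$$|F_t^W(s,x)-Q_t(s,x)|\le\Lambda\|W-U_{t+1}\|_{t,s}+\zeta,\tag{11}$$

$$\langle G_t^W(s,x),\,x-x_t^*(s)\rangle\ge\kappa\Delta_t(s,x)-\Lambda\|W-U_{t+1}\|_{t,s}-\zeta.\tag{12}$$

For every $\epsilon_0>0$ there is $\zeta_0>0$, depending only on $\epsilon_0,\kappa,\Lambda,B,T,\delta$, with the following property. If $\zeta+\tau\Gamma^2\le\zeta_0$ and $n$, $K\eta$, $1/\eta$ are large enough, then

$$\mathsf a_t:=\bar{\mathbb E}\int\Delta_t(s,x_t(s))\,D_t(ds)\le\epsilon_0\qquad\text{for all }t.$$

*Proof of Lemma 8.* Put $\mathsf e_t^2=\bar{\mathbb E}\|W_t-U_t\|^2_{L^2(D_t)}$, so that $\mathsf e_T=0$. We apply Lemma 7 with $\epsilon\le\min\{1/8,\tau/4\}$. All functions below are evaluated at the sampled state of period $t$.

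For the critic, take $f=U_t$ and $d=w-r$. Given the state and the past, $d(w-U_t)$ has mean

$$(w-F)(w-U_t)\ge\tfrac12(w-U_t)^2-\tfrac12(F-U_t)^2.$$

Also $d^2\le2(w-U_t)^2+2B^2$. Lemma 7 gives

$$\bar{\mathbb E}(w-U_t)^2\le2\,\bar{\mathbb E}(F-U_t)^2+4\epsilon(1+2B^2).\tag{13}$$

By (11), $(F-U_t)^2\le3\big(B\Delta_t+\Lambda^2\|W_{t+1}-U_{t+1}\|_{t,s}^2+\zeta^2\big)$. Clipping $w$ can only reduce its distance to $U_t$.

For the actor, take $f=x_t^*$ and $d=g+(z-x)/\tau$. Since $x=\Pi z$, we have $\langle z-x,x-x_t^*\rangle\ge0$. As $|G|\le\Gamma$, the conditional mean of $\langle d,z-x_t^*\rangle$ is at least

$$\langle G,x-x_t^*\rangle-\frac{\tau\Gamma^2}2+\frac{|z-x|^2}{2\tau}.$$

The conditional mean of $|d|^2$ is at most $2\Gamma^2+2|z-x|^2/\tau^2$. Since $\epsilon\le\tau/4$, Lemma 7 gives

$$\bar{\mathbb E}\langle G,x-x_t^*\rangle\le\tau\Gamma^2/2+\epsilon(1+2\Gamma^2).\tag{14}$$

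Let $\xi=\zeta+\tau\Gamma^2+\epsilon(1+B^2+\Gamma^2)$, which we may assume is at most one. Insert (12) into (14), and use (10) and (1) in both (13) and (14). For a constant $C'$ depending only on $\kappa,\Lambda,B,T,\delta$, we obtain

$$\mathsf a_t\le C'(\mathsf e_{t+1}+\xi),\qquad\mathsf e_t^2\le C'(\mathsf a_t+\mathsf e_{t+1}^2+\xi).$$

Backward induction bounds every $\mathsf a_t$ by a function of $C'$, $T$ and $\xi$ that tends to zero with $\xi$. ∎

### 6.3 Convergence and Failure

*Proof of Theorem 6.* **Sufficiency.** Let $\rho$ be a robust shortfall risk measure, with $\kappa$ from Theorem 3. Define recursively

$$Q_t(s,x)=\rho\big(\mu^{U_{t+1}}_{t,s,x}\big),\qquad U_t(s)=\min_{x\in\mathcal X}Q_t(s,x).$$

Mixing any action law with $\lambda$, with weight $\delta$, places it in $\mathcal X$ and moves the cost law by at most $\delta B$ in $\mathcal W$. By (2) and induction,

$$0\le U_0-V_0^*\le T\delta B/\kappa.$$

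Inequality (2) also gives

$$\big|\rho(\mu^W_{t,s,x})-Q_t(s,x)\big|\le(A/\kappa)\,\|W-U_{t+1}\|_{t,s}.\tag{15}$$

Take $\Lambda=2A/\kappa^2$ and $\zeta=7BA\,\delta^{-1}\kappa^{-2}M^{-1/6}$. Then (11) follows from (2), (9) and (15).

For (12), note that $\mu^W_{t,s,x}$ is affine in $x$ and that $\mu^W_{t,s,x^*}\le(A/\delta)\,\mu^W_{t,s,x}$, where $x^*=x_t^*(s)$. By (7) and Theorem 4,

$$\langle G_t^W,x^*-x\rangle\le\psi\big(\rho(\mu^W_{t,s,x^*})-\rho(\mu^W_{t,s,x})\big)+\zeta.$$

The function $\psi$ is $1/\kappa$-Lipschitz and $\psi(-\Delta_t)=-\kappa\Delta_t$. Two applications of (15) now give (12).

The constants $\kappa$ and $\Lambda$ do not depend on $M$, and $\zeta\to0$ as $M\to\infty$. For fixed $\delta$, Lemma 8 therefore shows that every $\mathsf a_t$ vanishes in the remaining five limits.

Finally, for a policy with values in $\mathcal X$, monotonicity and (2) give

$$(V_t^\pi-U_t)_+(s)\le L\Big(\Delta_t(s,x_t(s))+\int(V_{t+1}^\pi-U_{t+1})_+\,dP_t(\cdot\mid s)\Big)\tag{16}$$

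with $L=A/\kappa$. Integrating against $D_t$ and iterating,

$$\mathrm{Err}\le\sum_tL^{t+1}\mathsf a_t+T\delta B/\kappa.$$

This proves convergence.

**Necessity.** Suppose $\rho$ is not a robust shortfall risk measure. By Theorem 3 and a translation, there are laws $\mu,\nu$ on some $[0,C]$ such that the continuous function $f(p)=\rho((1-p)\mu+p\nu)$ has $f(p_0)>\max\{f(0),f(1)\}$ for some $p_0$.

Choose $v$ strictly between these two numbers. Replace $\mu$ by the mixture at the last point before $p_0$ where $f=v$, and reparametrize the segment. We then have

$$f(1)<v=f(0)<f(p_0),\qquad f\ge v\ \text{ on }[0,p_0].$$

Choose $A$ with $1/A<p_0$ and $f(1/A)<f(p_0)$. Consider one period and the single state $s=0$. Action 1 has cost law $\nu$, and the other $A-1$ actions have cost law $\mu$. The policy $x$ has risk $f(x_1)$ and mini-batch risk $F(x)=f_M(x_1)$, where $|f_M-f|\le\epsilon_M$. Fix any $M$ large enough that $f_M(1/A)<f_M(p_0)$, and any $\delta,\tau,\Theta$.

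We first identify the limiting dynamics. The estimator $g$ is bounded. For fixed $K$ and $\eta$, the weights therefore move a distance bounded independently of $n$, and the safeguard is inactive for large $n$. By the law of large numbers and the bounds in the proof of Lemma 7, the Gram matrix of the actor's gradients tends in probability to $c_*$ times the identity, uniformly over the $K$ steps. Here $c_*=\mathbb E[\varphi(y)^2+\varphi'(y)^2]>0$, with $y$ uniform on $[-1,1]$. The actor's output thus satisfies

$$z_{k+1}=z_k-\eta c_*\big(\mathsf b(z_k)+\xi_k\big)+o_{\mathbb P}(1),\qquad\mathsf b(z)=\nabla F(\Pi z)+(z-\Pi z)/\tau,$$

as $n\to\infty$, where the $\xi_k$ are bounded martingale differences.

By Doob's inequality, the partial sums of $\eta\xi_k$ are uniformly $O_{\mathbb P}(\eta\sqrt K)$, which vanishes as $\eta\to0$. The field $\mathsf b$ is globally Lipschitz. Gronwall's inequality now shows that the iterates converge in probability, uniformly on $[0,\Theta]$, to the solution of $\dot z=-c_*\mathsf b(z)$ with $z(0)=0$.

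Put $x(u)=\Pi z(u)$, a Lipschitz path on $[0,\Theta]$. Almost everywhere, $\langle\dot z,\dot x\rangle\ge0$ because $\Pi$ is monotone. Also $\langle z-x,\dot x\rangle=0$, because $x(u)$ maximizes $\langle z(u)-x(u),\cdot\rangle$ on $\mathcal X$. Hence

$$\frac d{du}F(x(u))=-\frac1{c_*}\langle\dot z,\dot x\rangle\le0.$$

The initial policy is uniform, so $x_1(0)=1/A$, and $x_1$ can never reach $p_0$. With probability tending to one, every iterate then has risk at least $v$. The limit in Definition 5 is at least $v-f(1)>0$.

The statement about coherent risk measures follows from Theorem 3. ∎

The barrier in this proof stops every continuous path from the uniform policy along which the risk, or the mini-batch risk for large $M$, does not increase. It therefore also stops gradient flow under softmax or any other smooth parametrization, and natural gradient flow.

## 7 Examples

### 7.1 Conditional Value-at-Risk Example

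Recall that $\mathrm{CVaR}_\alpha(Y)=\min_k\{k+\mathbb E(Y-k)_+/\alpha\}$. Take $\alpha=0.2$ and two actions. The first costs $1$ with probability $0.02$ and nothing otherwise, so its risk is $0.1$. The second costs $0.9$ for sure.

Playing the first with probability $p\le0.8$ has risk $0.9+0.01p$. The necessity argument applies with $A=2$ and $p_0=0.8$. In the limit, the algorithm returns risk at least $0.9$ although $0.1$ is available.

The entropy-penalized CVaR of Coache and Jaimungal (2021), with penalty weight $\beta$, is within $\beta\log(1/\alpha)$ of CVaR. Scaling up the costs in this example shows that it fails as well.

A small change removes the problem. In the *shared-action variant*, step 2 draws one action $a\sim p_x$, uses it in all $M$ inner transitions, and sets $g=r\,\sigma_x(a)$. At each state, the output policy plays the first action of largest probability.

**Theorem 9 (Shared actions).** Under Assumption 1, on every MDP of Section 3 with finitely many actions, the shared-action variant converges with $V^*$ in Definition 5 replaced by the optimal value among deterministic policies. It converges to $V^*$ on all such MDPs if and only if $\rho$ is quasi-concave in mixtures.

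*Proof of Theorem 9.* Fix $M$ and $\delta$. Recursively, let $q_t(s,a)$ be the $\rho_M$-risk of $c+U_{t+1}(s')$ under action $a$, and put $Q_t(s,x)=\sum_ax_aq_t(s,a)$. Now $F_t^W$ is linear in $x$, so

$$\langle G_t^W(s,x),x-x^*\rangle=F_t^W(s,x)-F_t^W(s,x^*).$$

By (8), conditions (11) and (12) hold with $\kappa=1$, $\Lambda=2MA$ and $\zeta=0$. By Lemma 8, every $\mathsf a_t$ vanishes in the four inner limits.

Write $x=(1-\delta)y+\delta\lambda$, with $y$ a probability vector. Then $\Delta_t=(1-\delta)\sum_ay_a\big(q_t(s,a)-\min q_t(s,\cdot)\big)$. The most likely action has $y_a\ge1/A$, so it satisfies $q_t(s,a)\le U_t(s)+2A\Delta_t$. Hence the $\rho_M$-value of the output policy satisfies (16) with $L=MA$.

Moreover, $U_0$ exceeds the best deterministic $\rho_M$-value by at most $T\delta B$. The limiting error under $\rho$ is therefore at most $T\delta B+2T\epsilon_M$, which proves the first claim.

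If $\rho$ is quasi-concave in mixtures, each minimum in (5) is attained at a single action. Otherwise some mixture of two laws has less risk than both, and every deterministic policy is suboptimal in the corresponding one-period MDP. ∎

An infimum of functions affine in the law is concave in mixtures. Theorem 9 therefore gives convergence to $V^*$ for all optimized certainty equivalents (Ben-Tal and Teboulle, 2007) that satisfy Assumption 1. These include CVaR and penalized CVaR.

### 7.2 Trading and Hedging Example

Call an MDP *convex* if its state is $s=(y,i)$, with $i$ in a convex set depending only on the period, and the following hold. The next value $y'$ and a noise variable $\omega$ have a joint law depending only on $t$ and $y$. Given $t,y,\omega$, the next value $i'$ is affine in $(i,a)$ and the cost is convex in $(i,a)$.

Here $y$ may represent the market and $i$ the inventory. The statistical arbitrage and hedging problems of Coache and Jaimungal (2021) take this form once the market variables are bounded, volatility is observed, and the inventory cap is dropped.

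**Theorem 10 (Convex problems).** For every $\rho$ satisfying Assumption 1, Algorithm 1 with location policies converges on every convex MDP of Section 3. Here $V^*$ is the optimal value among location policies with the given noise.

*Proof of Theorem 10.* Fix $M$ and define recursively $Q_t(s,x)=\rho_M(\mu^{U_{t+1}}_{t,s,x})$. Suppose $U_{t+1}$ is convex in $i$. Then $c+U_{t+1}(s')$ is convex in $(i,x)$ for each realization of the noises. Since $\rho_M$ is monotone and convex, $Q_t$ is convex in $(i,x)$, and its partial minimum $U_t$ is convex in $i$.

By induction and (7), $\langle G_t^{U_{t+1}},x-x_t^*\rangle\ge\Delta_t$. Replacing $U_{t+1}$ by $W$ changes $r$ by at most $\max_m|W-U_{t+1}|(s'_m)$. This maximum has $L^2$ norm at most $\sqrt{Mb}\,\|W-U_{t+1}\|_{t,s}$. By (7) and the Cauchy–Schwarz inequality,

$$|F_t^W-Q_t|\le\sqrt{Mb}\,\|W-U_{t+1}\|_{t,s},\qquad|G_t^W-G_t^{U_{t+1}}|\le M\sqrt{bI}\,\|W-U_{t+1}\|_{t,s}.$$

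As $\mathcal X$ is bounded, Lemma 8 applies with $\kappa=1$ and $\zeta=0$. By (8), the $\rho_M$-values satisfy (16) with $L=Mb$. The error in the four inner limits is thus at most $2T\epsilon_M$. ∎

A location policy moves outcomes, so the usual convexity of the risk measure is enough here.

### 7.3 Hidden Lottery Example

Theorem 9 also yields a convergent neural method for *every* $\rho$ under Assumption 1. Take as new actions all lotteries over the $A$ original actions whose probabilities are multiples of $1/N$. By uniform continuity of $\rho$, the best deterministic value of the new MDP tends uniformly to $V^*$ as $N\to\infty$.

This menu is very large. The next result shows that no black-box method can avoid a superpolynomial cost.

**Theorem 11 (Lower bound).** For every even $A$ there is a known one-period MDP with $A$ actions and costs in $[0,1]$ that has the following property. Consider any randomized algorithm that accesses $\rho$ only through $k$ exact evaluations, at finitely supported laws of its choice. For some $\rho$ satisfying Assumption 1, its probability of returning a policy with error below $1/(50A^3)$ is at most $(k+1)e^{-A/16}$.

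*Proof of Theorem 11.* Put $m=A/2$, $N=3m+2$ and $\gamma=1/(4N^2)$. For $u\in\mathbb R^m$ with $\|u\|_1\le1$, set $d_{3i-2}=\gamma u_i$ and $d_{3i}=-\gamma u_i$ for $1\le i\le m$. Set $d_j=0$ for all other integers $j$. Define

$$\mu_u(\{j/N\})=1/N+N(d_{j-1}-2d_j+d_{j+1}),\qquad j=0,\dots,N-1.$$

These masses are nonnegative and sum to one. Summation by parts shows that $\int(y-j/N)_+\,d\mu_u$ exceeds its value at $u=0$ by $d_j$. In particular, every $\mu_u$ has mean $1/2-1/(2N)$. Give the $A$ actions the cost laws $\mu_{\pm e_i}$. Their mixtures are exactly the laws $\mu_u$.

Put $\alpha_j=(N-1-j)/N$ for $1\le j<3m$. On the grid, the function $v\mapsto\alpha_jv+\int(y-v)_+\,d\mu_0$ is minimal at $j/N$ and $(j+1)/N$. It is at least $1/N^2$ larger at all other grid points. Since every $|d_l|\le\gamma$,

$$\mathrm{CVaR}_{\alpha_j}(\mu_u)=\frac12+\frac j{2N}+\frac{\min\{d_j,d_{j+1}\}}{\alpha_j}.$$

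For $\varsigma\in\{\pm1\}^m$, let $j_i=3i-2$ if $\varsigma_i=1$ and $j_i=3i-1$ otherwise. Define

$$L_\varsigma(\mu)=\frac1m\sum_i\Big(\mathrm{CVaR}_{\alpha_{j_i}}(\mu)-\frac{j_i}{2N}\Big),\qquad\text{so that}\qquad L_\varsigma(\mu_u)=\frac12-\frac\gamma m\sum_i\frac{(\varsigma_iu_i)_-}{\alpha_{j_i}}.$$

Given a hidden sign vector $\varsigma^*$, call $\varsigma$ *near* if it differs from $\varsigma^*$ in fewer than $m/4$ coordinates. Let $\rho$ be the maximum of the expectation and of all $L_\varsigma$ with $\varsigma$ not near. It satisfies Assumption 1.

At $u=\varsigma^*/m$ the risk is at most $1/2-\gamma/(4m)\le1/2-1/(50A^3)$. On the other hand, $\rho(\mu_u)=1/2$ unless the sign vector of $u$, with zeros counted as positive, is near. A successful output must therefore have a near sign vector.

Draw $\varsigma^*$ uniformly and fix the algorithm's randomness. Run the algorithm against the maximum of the expectation and *all* the $L_\varsigma$. Record one maximizing $\varsigma$ for each query, and the sign vector of the output. These $k+1$ vectors do not depend on $\varsigma^*$. If none is near, the run against $\rho$ is identical and fails. By Hoeffding's inequality, each is near with probability at most $e^{-m/8}$. A union bound and averaging complete the proof. ∎

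Robust shortfall risk measures behave differently. In one period and one state, run projected stochastic gradient descent directly on $x$ with the estimator (6). The standard regret bound makes the average of $\langle G,x-x^*\rangle$ at most $\Gamma\sqrt{2/K}$. By (12), the expected error is at most $(\Gamma\sqrt{2/K}+\zeta+\delta B)/\kappa$, with $\zeta$ as in Section 6.3. Since $I\le A^2/\delta$, error $\epsilon$ needs a number of evaluations polynomial in $A$, $B$, $1/\kappa$ and $1/\epsilon$.

## 8 Discussion

For continuous law-invariant convex risk measures and finitely many actions, convergence on all problems is decided by how the risk measure treats mixtures. Fresh inner actions require quasi-convexity, and a shared inner action requires quasi-concavity. Shortfall risk measures, including entropic risk and expectiles, have both properties. CVaR has only the second. On convex control problems with location policies, neither is needed.

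Our algorithm keeps the nested simulation, squared critic loss and frozen continuation value of Coache and Jaimungal (2021), but it differs from their implementation. It uses separate wide networks for each period, plain gradient steps, leave-one-out weights and a projection as the output layer. The positive results do not cover Adam, softmax outputs, Gaussian action noise or one network shared across periods.

The convergence results are asymptotic. The constants in Lemma 8 deteriorate rapidly with the horizon, and the required width depends on how well networks approximate the optimal policy and value. The negative result concerns small steps; with a fixed step size, noise may eventually cross the barrier. It remains open to find conditions that make the guarantees polynomial in the horizon, and to treat networks that are far from their linearization.
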